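# Sharp Convergence Rates of Push-sum Distributed Dual Averaging over Time-varying Directed Networks with Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies push-sum distributed dual averaging (PS-DDA) for $m$ agents that communicate over $B$-strongly connected time-varying directed graphs with delays of at most $\tau$. Known error bounds multiply the reciprocal of the smallest push-sum weight by a reciprocal contraction gap, and both can be exponentially large. We prove that the second factor is unnecessary. On every network, the optimally tuned algorithm has error of order $\sqrt{W/T}$ up to factors polynomial in $m$, $B$ and $\tau$, where $T$ is the iteration span and $W$ is the long-run mean reciprocal weight. The matching lower bound holds for all non-increasing step sizes. We also determine the largest possible $W$ up to polynomial factors. When $B$ divides $\tau$, it is $m^{B+\tau-1}(m!)^{B+\tau}$. Fixed delays attain this value to within a further factor $2^\tau$.

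**Index Terms.** Distributed optimization, push-sum, dual averaging, communication delays, lower bounds.

## I. Introduction

In sensor networks and distributed learning, agents often have to minimize a sum of private cost functions over links that are one-way, intermittent and slow. A useful convergence theorem should say how much each of these defects costs.

Dual averaging [2] was extended to networks with doubly stochastic weights by Duchi, Agarwal and Wainwright [3]. The push-sum protocol [4] needs only out-degrees, and Tsianos, Lawlor and Rabbat [5] combined the two methods into PS-DDA. For time-varying directed graphs, Nedić and Olshevsky [6] analyzed the related subgradient-push method. Their bound contains $1/(\delta(1-\lambda))$, where $\delta$ is the smallest push-sum weight and $\lambda$ is a contraction rate. Lin and Liu [7] removed a logarithmic factor in $T$ but kept this product.

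Delays are usually handled by adding virtual nodes [8], [9], which leads to bounds of the same form. The closest work is by Wang, Xu, Yuan, Zhang and Zhang [1], who consider fixed delays of at most $\tau$. Their Theorem 2 and Corollary 1 give the error bound $2RL\sqrt{(1+6\Gamma)/T}$, with a constant that satisfies

$$\Gamma\ge \frac{4m^{2\Omega+1}}{\delta},\qquad \Omega=(m-1)B+m(\tau+1). \tag{1}$$

Exponentially slow averaging on directed graphs is a known phenomenon [10]. Matching bounds are known for stochastic Push-Pull on periodic networks [11] and for nonsmooth optimization with balanced gossip matrices [12]. These results do not identify the correct constant for PS-DDA.

We identify it up to polynomial factors, without changing the algorithm or adding assumptions. The contributions are as follows.

1. We replace $\Gamma$ by a polynomial times the mean reciprocal weight, which is at most $1/\delta$. The factor $m^{2\Omega}$ in (1) thus becomes polynomial on every network, even if the delays vary in time. To our knowledge the bound is also new without delays.
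2. We prove a lower bound on every network, for all non-increasing step sizes, that matches up to polynomial factors.
3. We determine the worst network. This gives the exact exponential growth of the constant in $m$, $B$ and $\tau$.

Section II describes the algorithm and the delay model. Section III states and proves the convergence results, Section IV constructs the worst-case examples, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $(a)_+=\max\{a,0\}$, and inequalities between vectors are entrywise. Step $t$ leads from time $t$ to time $t+1$. Our $\tau$ is the $\tau_{\max}$ of [1].

## II. Preliminaries and Formulation

### A. Problem Formulation

There are $m\ge2$ agents, and the problem is

$$\min_{x\in\mathcal X} f(x)=\frac1m\sum_{i=1}^m f_i(x),$$

where $\mathcal X\subseteq\mathbb R^d$ is closed and convex. The directed graph $\mathcal G(t)$ used at step $t$ contains all self-loops. The out-degree $d_j(t)\le m$ of node $j$ includes its self-loop. A *block* is a set of steps $\{kB,\dots,(k+1)B-1\}$. The assumptions are those of [1].

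**Assumption 1.** For every block with $k\ge1$, the union of the graphs $\mathcal G(t)$ over the block is strongly connected.

**Assumption 2.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz, and a minimizer $x^*$ exists.

**Assumption 3.** The proximal function $\psi:\mathbb R^d\to\mathbb R$ is 1-strongly convex, with $\psi\ge0$, $\psi(0)=0$ and $\psi(x^*)\le R^2$.

### B. PS-DDA Algorithm

Node $i$ starts with $w_i(0)=1$, $z_i(0)=0$ and an arbitrary $x_i(0)$. Write $r_i(t)=z_i(t)/w_i(t)$ for its *ratio*. At step $s$, node $j$ sends one *packet* along each outgoing edge, including its self-loop. Such a packet $p$ has origin $(j,s)$, weight $w_p=w_j(s)/d_j(s)$ and ratio $r_p=r_j(s)$.

Let $\mathcal A_i(t)$ be the set of packets that arrive at node $i$ at time $t$. With $g_i(t)\in\partial f_i(x_i(t))$, the updates are

$$w_i(t)=\sum_{p\in\mathcal A_i(t)}w_p,\qquad z_i(t)=\sum_{p\in\mathcal A_i(t)}w_pr_p+g_i(t-1),\qquad x_i(t)=\Pi\big(r_i(t),\alpha(t)\big). \tag{2}$$

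Here $\Pi(z,\alpha)=\arg\min_{x\in\mathcal X}\{\langle z,x\rangle+\psi(x)/\alpha\}$, and the step sizes $\alpha(t)$ are positive and non-increasing. The output of node $i$ is $\hat x_i(T)=\frac1T\sum_{t=1}^Tx_i(t)$.

### C. Delay Model

A packet sent along $(j,i)$ at step $s$ arrives at time $s+1+\tau_{ji}(s)$, where $0\le\tau_{ji}(s)\le\tau$ and $\tau_{jj}(s)=0$. A *network* consists of a graph sequence satisfying Assumption 1 together with such delays. The delays are *fixed* if $\tau_{ji}(s)$ does not depend on $s$. In that case (2) is the algorithm of [1], whose delay nodes store the packets in transit.

Call the nodes and the packets in transit at time $t$ the *holders* at time $t$. Their weights sum to $m$. By (2), the weighted mean of their ratios is

$$\bar z(t)=\sum_{s=0}^{t-1}\bar g(s),\qquad \bar g(s)=\frac1m\sum_{i=1}^m g_i(s).$$

A packet in transit at time $t$ was sent at step $t-\tau$ or later. Hence

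$$\bar z(t)\in\operatorname{conv}\{r_j(s):\ 1\le j\le m,\ (t-\tau)_+\le s\le t\}. \tag{3}$$

## III. The Convergence

### A. Main Results

Define

$$\rho(t)=\frac1m\sum_{i=1}^m\frac1{w_i(t)},\qquad W_T=\frac1T\sum_{t=0}^{T-1}\rho(t),\qquad N=2B+\tau-1 .$$

The quantities $\rho(t)$ and $W_T$ depend only on the network. Since $\sum_iw_i(t)\le m$, we have $1\le\rho(t)\le1/\delta$, where $\delta=\inf_{i,t}w_i(t)$.

**Theorem 1.** Under Assumptions 1–3, for every network, every node $i$ and every $T\ge1$,

$$f(\hat x_i(T))-f(x^*)\le\frac{2R^2}{T\alpha(T)}+\frac{13m^3N^2L^2}{T}\sum_{t=1}^T\alpha(t)\rho(t-1). \tag{4}$$

**Corollary 1.** The constant step size $\alpha=R/(L\sqrt{13m^3N^2W_TT})$ gives

$$f(\hat x_i(T))-f(x^*)\le 11\,m^{3/2}N\,RL\sqrt{W_T/T}.$$

If $W_t\le W$ for all $t$, then $\alpha(t)=R/(L\sqrt{13m^3N^2Wt})$ gives the bound $15\,m^{3/2}N\,RL\sqrt{W/T}$ for all $T$.

**Remark 1.** In [1, Theorem 2], the coefficient of $\frac{L^2}{T}\sum_t\alpha(t)$ is at least $12m^{2\Omega+1}/\delta$. In (4) it is at most $13m^3N^2/\delta$, at the price of a factor 2 in the first term. Moreover, an episode of small weights counts in (4) only in proportion to its duration.

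For a given network and step-size sequence, let $\mathrm{Err}_T$ be the supremum of $\max_i[f(\hat x_i(T))-f(x^*)]$ over all problems satisfying Assumptions 2–3, all initial points and all choices of subgradients. The step sizes may depend on the network, the horizon, $R$ and $L$.

**Theorem 2.** For every network, every non-increasing step-size sequence and every $T\ge\tau+1$,

$$\mathrm{Err}_{2T}\ge\frac{RL}{12m(\tau+2)}\min\Big\{1,\sqrt{W_T/T}\Big\}.$$

To describe the worst network, put

$$H=B\big(\lceil\tau/B\rceil+1\big),\qquad K=m^{N+\tau}\big((m-1)!\big)^{H}.$$

Note that $B+\tau\le H\le N$. If $B$ divides $\tau$, then $K=m^{B+\tau-1}(m!)^{B+\tau}$.

**Theorem 3.** Let $m\ge2$, $B\ge1$ and $\tau\ge0$.

(a) On every network, $w_i(t)\ge1/K$ for all $i$ and $t$. In particular, $W_T\le K$.

(b) There is a periodic network with $W_T\ge K/(24m^8N^5)$ for all $T\ge3m^3N$.

(c) If $m\ge4$, there is a periodic network with fixed delays and $W_T\ge2^{-\tau}K/(24m^8N^5)$ for all $T\ge3m^3N$.

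The three theorems determine the rate both network by network and in the worst case.

**Corollary 2.** On every network, with $\bar W=\limsup_TW_T$,

$$\frac{RL\sqrt{\bar W}}{12m(\tau+2)}\le\limsup_{T\to\infty}\ \sqrt T\,\inf_\alpha\mathrm{Err}_T\le11\,m^{3/2}N\,RL\sqrt{\bar W}.$$

The step sizes of Corollary 1 with $W=K$ achieve $\mathrm{Err}_T\le15\,m^{3/2}N\,RL\sqrt{K/T}$ on all networks simultaneously. No step sizes improve this worst-case constant by more than a factor polynomial in $m$ and $N$.

**Remark 2.** With the value $\delta=m^{-\Omega-1}$ stated in [1], (1) gives $\Gamma\ge4m^{3\Omega+2}$. In comparison, $K\le m^{2\Omega}$ always, and $K\le m^\Omega$ when $B=1$. For $m=8$ and $B=\tau=4$, as in the simulations of [1], that value of $\Gamma$ exceeds $10^{186}$, whereas $13m^3N^2K\approx10^{49}$. Without delays, the explicit estimates in [6], [7] give $1/(\delta(1-\lambda))$ a value of at least $m^{2mB}$, whereas $K=m^{B-1}(m!)^B$.

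**Remark 3.** The estimate $\delta\ge m^{-\Omega-1}$ of [1] can fail, because the edges needed in two consecutive blocks may be almost $2B$ steps apart. Take $m=2$ and $\tau=0$. Let $(1,2)$ always be present, and let $(2,1)$ be present only at steps congruent to $0$ or $-1$ modulo $2B$. Then $w_1(2B-1)=2^{2-2B}$, which is below $2^{-\Omega-1}=2^{-B-3}$ for $B\ge6$. Theorem 3(a) supplies a valid bound. Our proofs use no result of [1].

### B. Proof of Results

Weighted variances are standard Lyapunov functions for consensus [13], [14], and Lin and Liu [7] showed that the push-sum weights form the associated absolute probability sequence. We combine such a variance with a path argument in the style of Diaconis and Stroock [15]. The additional step is to balance dissipation against the work done by the subgradients over the whole run, so that no contraction rate is needed. Put

$$e(t)=\max_i\|r_i(t)-\bar z(t)\|,\qquad V(t)=\sum_{\text{holders }h\text{ at time }t}w_h\|r_h-\bar z(t)\|^2,$$

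$$D(t)=\sum_{i=1}^m\sum_{p\in\mathcal A_i(t)}w_p\|r_p-r_i(t)\|^2 .$$

**Lemma 1.** For $t\ge1$, we have $V(t)+D(t)\le V(t-1)+mL^2+2mLe(t)$.

*Proof:* Let $c=\bar z(t)$. The sum of $w_h\|r_h-c\|^2$ over the holders at time $t-1$ equals $V(t-1)+m\|\bar g(t-1)\|^2$. Splitting the nodes into packets does not change this sum. Each packet then either arrives at time $t$ or is in transit at time $t$.

By (2), $\sum_{p\in\mathcal A_i(t)}w_p(r_p-r_i(t))=-g_i(t-1)$. Therefore

$$\sum_{p\in\mathcal A_i(t)}w_p\|r_p-c\|^2=\sum_{p\in\mathcal A_i(t)}w_p\|r_p-r_i(t)\|^2+w_i(t)\|r_i(t)-c\|^2-2\langle g_i(t-1),r_i(t)-c\rangle .$$

Summing over $i$ and adding the packets in transit gives

$$V(t-1)+m\|\bar g(t-1)\|^2=D(t)+V(t)-2\sum_i\langle g_i(t-1),r_i(t)-c\rangle .$$

The claim follows from $\|g_i(t-1)\|\le L$. ∎

**Lemma 2.** For $t\ge1$ and $I_t=\{(t-N)_+,\dots,t-1\}$,

$$e(t)^2\le2m^2\Big(\sum_{s\in I_t}\rho(s)\Big)\Big(\sum_{s\in I_t}D(s+1)\Big).$$

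*Proof:* Form an undirected graph on the pairs $(j,s)$ with $s\in I_t\cup\{t\}$. Its edges are the packets whose origin and point of arrival are both among these pairs. The self-loop packets connect all pairs belonging to the same node.

If $t>N$, one of the $B$ positive integers $t-N,\dots,t-B-\tau$ is the first step of a block. All packets of that block arrive by time $t$, so the graph is connected by Assumption 1. If $t\le N$, merge the vertices $(j,0)$, which all have ratio $0$. The graph is again connected.

Join any two vertices by a simple path, and let $\ell_p$ be the distance between the ratios at the two ends of an edge $p$. Along the path, $\sum_pw_p\ell_p^2\le\sum_{s\in I_t}D(s+1)$. Each pair $(j,s)$ is the origin of at most two edges of the path, and each of them has $1/w_p\le m/w_j(s)$. Hence $\sum_p1/w_p\le2m^2\sum_{s\in I_t}\rho(s)$.

By Cauchy–Schwarz, the squared distance between any two ratios in the graph satisfies the stated bound. By (3), so does $e(t)^2$. ∎

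**Lemma 3.** Let $S=\sum_{t=1}^T\alpha(t)e(t)$ and $A=\sum_{t=1}^T\alpha(t)\rho(t-1)$. Then $S\le(4m^3N^2+\tfrac12)LA$.

*Proof:* Each $s$ lies in at most $N$ of the sets $I_t$, and $\alpha(t)\le\alpha(s+1)$ for each of them. Lemma 2 and Cauchy–Schwarz therefore give

$$S^2\le2m^2N^2A\sum_{t=1}^T\alpha(t)D(t).$$

Since $V\ge0$, $V(0)=0$ and $\alpha$ is non-increasing, summation by parts gives $\sum_{t=1}^T\alpha(t)(V(t-1)-V(t))\le0$. Lemma 1 and $\rho\ge1$ then yield

$$\sum_{t=1}^T\alpha(t)D(t)\le mL^2A+2mLS.$$

With $\kappa=2m^3N^2$ we obtain $S^2\le\kappa LA(LA+2S)$. Thus $S/(LA)\le\kappa+\sqrt{\kappa^2+\kappa}\le2\kappa+\frac12$. ∎

*Proof of Theorem 1:* The reduction to the network error follows [2], [3]. Let $y(t)=\Pi(\bar z(t),\alpha(t))$ and $F_t(z)=\min_{x\in\mathcal X}\{\langle z,x\rangle+\psi(x)/\alpha(t)\}$. For $x\in\mathcal X$, strong convexity gives

$$\langle\bar z(t),x\rangle+\frac{\psi(x)}{\alpha(t)}\ge F_t(\bar z(t))+\frac{\|x-y(t)\|^2}{2\alpha(t)} .$$

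Adding $\langle\bar g(t),x\rangle$ and minimizing over $x$, we get

$$F_t(\bar z(t+1))\ge F_t(\bar z(t))+\langle\bar g(t),y(t)\rangle-\tfrac12\alpha(t)L^2. \tag{5}$$

Assumption 3 implies $F_{t+1}\ge F_t$ and $\psi(x)\ge\|x\|^2/2$. Consequently $F_1(\bar z(1))\ge-\alpha(1)L^2/2$, and

$$\langle\bar g(0),x^*\rangle\le\sqrt2RL\le\frac{R^2}{\alpha(T)}+\frac{\alpha(T)L^2}{2}.$$

Sum (5) over $t$ and bound $F_T(\bar z(T+1))$ by evaluating at $x^*$. This gives

$$\sum_{t=1}^T\langle\bar g(t),y(t)-x^*\rangle\le\frac{2R^2}{\alpha(T)}+\frac32L^2\sum_{t=1}^T\alpha(t). \tag{6}$$

The map $\Pi(\cdot,\alpha)$ is $\alpha$-Lipschitz [3], so $\|x_j(t)-y(t)\|\le\alpha(t)e(t)$ for all $j$. By Assumption 2,

$$\begin{aligned}f(x_i(t))-f(x^*)&\le\frac1m\sum_j\big[f_j(x_j(t))-f_j(x^*)\big]+2L\alpha(t)e(t)\\&\le\langle\bar g(t),y(t)-x^*\rangle+3L\alpha(t)e(t).\end{aligned}$$

Sum over $t$ and apply (6), Lemma 3 and the convexity of $f$. We obtain

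$$T\big[f(\hat x_i(T))-f(x^*)\big]\le\frac{2R^2}{\alpha(T)}+(12m^3N^2+3)L^2A .$$

Since $m^3N^2\ge8$, this proves (4). ∎

*Proof of Corollary 1:* For the constant step size, substitute into (4) and use $3\sqrt{13}<11$. For the decreasing one, summation by parts gives $A\le W\sum_{t\le T}\alpha(t)$. Then use $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $4\sqrt{13}<15$. ∎

*Proof of Theorem 2:* Take $d=1$, $\psi(x)=x^2/2$ and $x_j(0)=0$. Then $x_i(t)$ is the projection of $-\alpha(t)r_i(t)$ onto $\mathcal X$. Put $\beta=\alpha(T)$.

*Large step sizes.* Let $f_j(x)=L|x|$ for all $j$, with subgradient $L$ for $x>0$ and $-L$ for $x\le0$. For $\eta>0$, consider the two sets $\mathcal X=[-\eta,\infty)$ and $\mathcal X=(-\infty,\eta]$. In both cases $x_i(t)>0$ exactly when $r_i(t)<0$. The two runs therefore have the same ratios, and these do not depend on $\eta$.

In the first run $x_i(t)\ge\alpha(t)(-r_i(t))_+-\eta$, and in the second $-x_i(t)\ge\alpha(t)(r_i(t))_+-\eta$. Adding the two errors and letting $\eta\to0$ gives, for each $i$,

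$$2\,\mathrm{Err}_{2T}\ge\frac{\beta L}{2T}\sum_{t=1}^T|r_i(t)|. \tag{7}$$

Let $M(t)=\max_i|r_i(t)|$, with $M(t)=0$ for $t\le0$. By (2), $g_i(t-1)/w_i(t)$ equals $r_i(t)$ minus a convex combination of ratios from times $t-\tau-1,\dots,t-1$. Since $|g_i(t-1)|=L$, it follows that $L\rho(t)\le\sum_{s=t-\tau-1}^tM(s)$.

Summing over $1\le t\le T$ and using $\rho(T)\ge1=\rho(0)$, we get $LTW_T\le(\tau+2)\sum_{t=1}^TM(t)$. Averaging (7) over $i$ now yields

$$\mathrm{Err}_{2T}\ge\frac{\beta L^2W_T}{4m(\tau+2)}. \tag{8}$$

*Small step sizes.* Let $\mathcal X=[0,R]$ and $f_j(x)=-\varepsilon x$, with $\varepsilon=\min\{L,R/(4\beta T)\}$. Then $x^*=R$ and $\bar z(t)=-\varepsilon t$. By (3), every window of $\tau+1$ consecutive times in $\{T+1,\dots,2T\}$ contains a pair $(j,s)$ with $-r_j(s)\le2\varepsilon T$. For this pair, $x_j(s)\le R/2$.

There are at least $T/(2(\tau+1))$ disjoint windows, so some node has at least $T/(2m(\tau+1))$ such times. Since $f$ is linear,

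$$\mathrm{Err}_{2T}\ge\frac{\varepsilon R}{8m(\tau+1)}. \tag{9}$$

Combining (8) and (9),

$$8m(\tau+2)\,\mathrm{Err}_{2T}\ge\max\Big\{2\beta L^2W_T,\ \min\Big\{RL,\frac{R^2}{4\beta T}\Big\}\Big\}\ge RL\min\Big\{1,\sqrt{\frac{W_T}{2T}}\Big\}.$$

The theorem follows from $8\sqrt2<12$. ∎

*Proof of Theorem 3(a):* We refine the usual argument on positive entries of matrix products (see [6]) by counting how many zero terms can enter each average.

Fix $(i,t)$. For $k\le t$, let $h_j(k)$ be the fraction of the weight at $(j,t-k)$ that is at node $i$ at time $t$. Thus $h_j(k)=0$ for $k<0$, and $h_j(0)$ is $1$ for $j=i$ and $0$ otherwise. For $k\ge1$, $h_j(k)$ is the average of the numbers

$$h_n\big(k-1-\tau_{jn}(t-k)\big)$$

over the out-neighbours $n$ of $j$ at step $t-k$. The sets $\mathcal S(k)=\{j:h_j(k)>0\}$ increase with $k$, because of the self-loops. Also $w_i(t)\ge h_i(t)>0$.

In the backward index $k$, the blocks are again intervals of length $B$. Put $k_1=0$. Let $k_2\le N$ be the last index of the first block contained in $\{k>\tau\}$, and put $k_{l+1}=k_l+H$ for $l\ge2$. For every $l\ge1$, the index $k_{l+1}$ then ends a block all of whose indices exceed $k_l+\tau$.

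If $k_{l+1}<t$, Assumption 1 applies to this block. Unless $\mathcal S(k_l)$ contains all nodes, the block has an edge from a node outside $\mathcal S(k_l)$ to a node inside it. The sender then belongs to $\mathcal S(k_{l+1})$. By induction, $|\mathcal S(k_l)|\ge l$ whenever $l\le m$ and $k_l<t$.

Let $\mu(k)$ be the smallest positive value of $h_j(k')$ over all $j$ and all $k'\le k$. Always $\mu(k)\ge\mu(k-1)/m$. If $k_l+\tau<k\le t$, at most $m-l$ of the numbers in any average vanish, so $\mu(k)\ge\mu(k-1)/(m-l+1)$.

Use the first estimate for $k\le k_2+\tau$. Use the second on the $H$ indices in $(k_l+\tau,k_{l+1}+\tau]$ for $l=2,\dots,m-1$, and with $l=m$ afterwards. This gives

$$w_i(t)\ge\mu(t)\ge m^{-N-\tau}\prod_{l=2}^{m-1}(m-l+1)^{-H}=\frac1K .\qquad∎$$

Parts (b) and (c) are proved in Section IV.

*Proof of Corollary 2:* By Theorem 3(a), $W_T/T\to0$. The displayed inequalities then follow from Theorem 2 and Corollary 1. The remaining claims follow by inserting Theorem 3(a) into Corollary 1, and Theorem 3(b) into Theorem 2. ∎

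## IV. Worst-case Examples

Each period of the schedule first makes the weights decay factorially with the node index. It then drains the low-numbered nodes, using slow edges to supply connectivity while no weight has yet arrived along them. Throughout this section, $v_j=m/(j-1)!$, and time is counted from the start of a period.

### A. A Periodic Schedule

Let $a_m$ be the first time with $a_m\ge m^3(2\tau+1)+\tau$ such that $B$ divides $a_m+\tau$. From that time, run *phases* $l=m,m-1,\dots,1$ consecutively, and let $a_l$ be the start of phase $l$. Its length is $H$ for $l\ge3$, $N$ for $l=2$, and $\tau$ for $l=1$. The phases end at time $b=a_1+\tau$, and $b-a_m+1\le mN$. The period $P$ is the least multiple of $B$ exceeding $b$. It satisfies

$$P\le2m^3N+(m+2)N\le3m^3N.$$

The first $\tau+1$ steps of each phase $l\ge2$, and all steps of phase 1, are called *open*. Besides self-loops, the edges are as follows.

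- Outside the phases, node $j$ sends to nodes $1,\dots,\min\{j+1,m\}$. This is a variant of a folklore chain with very small stationary probabilities.
- At every step of phase $l$, each node $j<l$ sends to all nodes $k\ge l$, and to all nodes $k<j$ except $j-2$.
- At the open steps of phase $l$, node $l$ sends to all nodes except $l-2$, and the nodes above $l$ send to one another. If $l<m$, node $\min\{l+2,m\}$ also sends to $l$.

The edges $(j,k)$ with $k>j$, the edges $(j,j-2)$ and the edge $(m,m-1)$ are *slow*, with delay $\tau$. All others are *fast*, with delay $0$. We use two versions, each with its own exceptions.

- **Time-varying delays.** All edges are fast outside the phases, and $(m,m-1)$ is fast in phase $m$.
- **Fixed delays** ($m\ge4$). The edge $(m-1,m)$ is always fast, and it is deleted from phase $m$.

We check Assumption 1. The graph outside the phases is strongly connected. So is the graph at an open step of phase $l$: node $l$ reaches every node (node $l-2$ through $l-1$), and every node reaches $l$. In the fixed version of phase $m$, node $m-1$ reaches $m$ through $m-2$.

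The other steps of a phase $l\ge2$ lie in $[a_l+\tau+1,\ a_l+\tau+2B-2]$. Since $B$ divides $a_l+\tau$, this interval contains no whole block. Every block therefore contains a strongly connected graph.

**Lemma 4.** In both versions, $w(t)\le2v$ for $a_m-\tau\le t\le a_m$. The packets in transit at time $a_m$ deliver weight at most $2v_j$ to node $j$ at any single time.

*Proof:* Outside the phases, $v_k/d_k=m\big(\frac1{k!}-\frac1{(k+1)!}\big)$ for $k<m$, and $v_m/d_m=m/m!$. Hence

$$\sum_{k\ge\max\{1,j-1\}}\frac{v_k}{d_k}=v_j. \tag{10}$$

Call weight *marked* once it has been at node 1 during the current period. The marked weight at node 1 is at most $m=v_1$. Before time $a_m$ the delays are constant, so each edge delivers at most one packet of the current period at a time. By (10) and induction, the marked weight at node $j$ is at most $v_j$ up to time $a_m$.

Any weight in transit reaches a node within $\tau$ steps, and every node sends at least a fraction $1/m$ of its weight to node 1. The total unmarked weight therefore shrinks by a factor $1-1/m$ or better every $2\tau+1$ steps. From time $m^3(2\tau+1)$ on, it is at most $me^{-m^2}\le v_m$.

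This proves the first claim. The second follows from the first and (10). ∎

**Lemma 5.** Let $U_q$ be the upper triangular $m\times m$ matrix with $[U_q]_{ij}=1/(q+(j-3)_+)$ for $i\le j$. If $1\le q_s\le s+2$ for $s=1,\dots,n$, then

$$[U_{q_n}\cdots U_{q_1}v]_1\le\frac{m(n+1)^3}{q_1\cdots q_n}.$$

*Proof:* Put $\xi(0)=v/m$ and $\xi(s)=q_sU_{q_s}\xi(s-1)$. We claim that

$$\xi_j(s)\le\frac{(s+3)!}{6\,(s+j-1)!}\qquad(j\ge3).$$

This holds for $s=0$. The entries in column $j\ge3$ of $q_sU_{q_s}$ are at most $(s+2)/(s+j-1)$. Using $\sum_{k\ge\nu}1/k!\le(1+1/\nu)/\nu!$, we get for $i\ge3$

$$\xi_i(s)\le\frac{(s+2)\,(s+2)!}{6}\sum_{j\ge i}\frac1{(s+j-1)!}\le\frac{(s+3)!}{6\,(s+i-1)!},$$

which proves the claim.

The case $i=3$ also shows that the columns $j\ge3$ contribute at most $(s+3)/6$ to each of $\xi_1(s)$ and $\xi_2(s)$. Thus

$$\xi_2(s)\le\xi_2(s-1)+\frac{s+3}6,\qquad\xi_1(s)\le\xi_1(s-1)+\xi_2(s-1)+\frac{s+3}6 .$$

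Since $\xi_1(0)=\xi_2(0)=1$, induction gives $\xi_2(s)\le(s+1)^2$ and $\xi_1(s)\le(s+1)^3$. ∎

### B. Draining the Weights

Call a pair $(j,t)$ *protected* if $a_m\le t\le a_j+\tau$. In particular, $(1,b)$ is protected. Let $u_j(t)=w_j(t)$ for protected pairs, and $u_j(t)=0$ otherwise. For a step $t$ of phase $l$, put $q(t)=\min\{m,m-l+2\}$. Then

$$\prod_{t=a_m}^{b-1}q(t)=K. \tag{11}$$

If $t$ lies in phase $l$, the pair $(j,t)$ is protected exactly when $j<l$, or when $j=l$ and $t$ is open. Counting edges shows that such a node has

$$d_j(t)\ge q(t)+(j-3)_+.$$

Indeed, for $j<l$ the degree is $q(t)$ if $j=1$, $q(t)+1$ if $j=2$, and $q(t)+j-2$ if $j\ge3$. The deleted edge of the fixed version lowers the last value by one. For $j=l$, the bound holds with equality.

Now consider a packet sent during phase $l$ to a node $i$.

- If $i>l$, it arrives after time $a_l>a_i+\tau$, at an unprotected pair.
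- If $i=l$ and the sender is another node, the edge is slow. The packet arrives after time $a_l+\tau$, again at an unprotected pair.
- If $i=l$ and the edge is the self-loop, the packet reaches a protected pair only if it comes from one.
- If $i<l$, it comes from a protected pair $(j,t)$ with $j\ge i$. Its edge is fast, except for $(m,m-1)$ in the fixed version.

It follows that

$$u(t+1)\le U_{q(t)}u(t)+c(t+1),\qquad u(a_m)\le2v. \tag{12}$$

Here $c$ collects the weight delivered by packets in transit at time $a_m$ and, in the fixed version, by packets sent along $(m,m-1)$ in phase $m$.

*Proof of Theorem 3(b):* With time-varying delays, nothing is in transit at time $a_m$, so $c=0$. The sequence $q(t)$ starts at 2 and increases by at most one per step. By (11), (12) and Lemma 5,

$$w_1(b)\le\frac{2m(mN)^3}{K},\qquad\text{and so}\qquad\rho(b)\ge\frac{K}{2m^5N^3}.$$

This happens in every period. For $T\ge3m^3N$ there are at least $T/(6m^3N)$ complete periods. Hence $W_T\ge K/(12m^8N^4)$, which implies (b). ∎

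*Proof of Theorem 3(c):* By Lemma 4, $c(a_m+n)\le2v$ for $1\le n\le\tau$.

Before the phases, the only edge into $m$ from another node is fast. During phase $m$, all such edges are slow. Node $m$ therefore receives only its own packets at times $a_m+1,\dots,a_m+\tau$. Its packet to $m-1$ at step $a_m+s$, for $0\le s\le\tau$, has weight $w_m(a_m)(m-1)^{-s-1}$. Since $m\ge4$ and $v_m\le v_{m-1}$,

$$c(a_m+\tau+1+s)\le2\cdot3^{-s-1}v\qquad(0\le s\le\tau),$$

and $c$ vanishes afterwards.

Unroll (12). Including $u(a_m)$, there are $2\tau+2\le2N$ source terms. Each enters at a time $a_m+n$ with $n\le2\tau+1<2H$. At that time $q\le3$, so Lemma 5 applies to the remaining steps.

The factors of (11) that a source misses have product at most $2^\tau$ if $n\le\tau$, and at most $2^{\tau+1}3^s$ if $n=\tau+1+s$. In the second case the source itself carries the factor $3^{-s-1}$. Each source thus contributes at most $2^\tau\cdot2m(mN)^3/K$ to $w_1(b)$. Therefore

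$$\rho(b)\ge\frac{2^{-\tau}K}{4m^5N^4}.$$

Counting periods as before proves (c). ∎

## V. Conclusions

Up to factors polynomial in $m$, $B$ and $\tau$, the convergence rate of PS-DDA on every time-varying directed network with bounded delays is determined by the mean reciprocal push-sum weight. Up to such factors, the largest value of this quantity is $K=m^{N+\tau}((m-1)!)^H$.

Two gaps remain. The polynomial factors have not been optimized. For fixed delays, Theorems 1 and 2 apply unchanged, but the worst-case value of $W_T$ is located only to within an additional factor $2^\tau$, and only for $m\ge4$. The lower bounds concern PS-DDA itself. They show that tuning a common non-increasing step size cannot remove the exponential cost of delays, and they do not restrict methods that change the protocol.
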